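# Data-driven Smooth Tests for Normality in ANOVA With Arbitrary Group Sizes: Exact Range of Validity and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a one-way layout with $J$ groups of sizes $N_1,\dots,N_J$ and $N$ observations in total. Jia, Song and Wei proved that Neyman's smooth test for normal errors has a Chi-square null limit when $\sum_jN_j^{-1}\to0$, which forces $J=o(N^{1/2})$ and makes every group large. We show that, with two or more Legendre components, this limit holds if and only if $J=o(N)$ and $\sum_jN_j^{-1}-J^2/N=o(N^{1/2})$. A modified statistic is asymptotically Chi-square for every design with at least three observations per group, with unrestricted group means and variances. For all such designs with a common variance, we determine up to constants the minimax separation rate against Sobolev alternatives. We also construct a data-driven test that has a $\chi_1^2$ null limit, is consistent against every nonnormal law, and attains the minimax rate at every smoothness level up to a power of $\log\log N$.

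## 1 Introduction

Exact inference in the analysis of variance (ANOVA) rests on normally distributed errors (Scheffé, 1959). This assumption has to be checked through residuals, and in a design with many small groups the residuals are poor substitutes for the errors. One would like to know when a residual-based test keeps its null distribution, and how much power must be lost to the unknown group means.

The null distribution has been studied in several settings. Wilk and Shapiro (1968) and Pettitt (1977) combined evidence from separately standardized samples. Wood (1978) treated randomized blocks, and Meester and Lockhart (1988) proved weak convergence of the residual empirical process in one-way layouts where the number of parameters grows linearly with the sample size. For general linear models of growing dimension, see Mammen (1996) and Chen and Lockhart (2001). The closest work is Jia, Song and Wei (2026), henceforth JSW, who developed the smooth test of Neyman (1937) for a diverging number of groups. With unequal means, their Theorem 4 requires $\min_jN_j\to\infty$, $J=o(N^{1/2})$ and $\sum_jN_j^{-1}=o(1)$. With unequal variances, they assume a common mean, comparable variances and comparable group sizes. Their data-driven test (Theorem 10) is consistent against alternatives visible in a fixed number of components.

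Optimal power is well understood for a single sample, where the separation rate at smoothness $s$ is $N^{-2s/(4s+1)}$ (Ingster and Suslina, 2003; Fromont and Laurent, 2006). Butucea (2007) obtained rates for observations contaminated by noise of known law. These results do not cover ANOVA, where the contamination is shared within a group and has a law that depends on the distribution being tested.

This article makes three contributions. First, we replace the conditions of JSW's Theorem 4 by a necessary and sufficient condition. Second, we remove all growth conditions by modifying the statistic, in a model that contains the three models of JSW. Third, under a common variance, we find the best possible rate of detection for every design. It equals $T_N^{-s}$, where $T_N$ solves
$$T^{4s+1}=\sum_{j=1}^JN_j^2+\Big(\sum_{j=1}^JN_j\,\mathrm e^{-T^2/N_j}\Big)^2 .$$
One data-driven test attains this rate for all $s>0$, up to a power of $\log\log N$. To our knowledge, neither the characterization nor this rate has appeared in the literature.

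Section 2 fixes the notation, and Section 3 studies tests of fixed order. Section 4 defines the data-driven test, and Section 5 establishes the optimal rates. Section 6 concludes. All proofs are in the Appendix.

## 2 The testing framework

We observe
$$Y_{ij}=\mu_j+\sigma_je_{ij},\qquad i=1,\dots,N_j,\quad j=1,\dots,J,\tag{2.1}$$
with unknown $\mu_j\in\mathbb R$ and $\sigma_j>0$. The $e_{ij}$ are i.i.d. copies of a variable $e$, which has mean zero and unit variance unless stated otherwise. The null hypothesis is $H_0:e\sim\mathcal N(0,1)$. Limits are taken along an arbitrary sequence of designs with $N=\sum_jN_j\to\infty$.

**Assumption 2.1.** The components $\pi_1,\pi_2,\dots$ are the orthonormal Legendre polynomials on $[0,1]$.

**Assumption 2.2.** $N_j\ge3$ for all $j$.

Smaller groups can be discarded, in which case the results refer to the retained data.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $\boldsymbol g=(\pi_1\circ\Phi,\dots,\pi_K\circ\Phi)^\top$. With expectations under $H_0$, define $\boldsymbol c_1=\mathbb E[e\boldsymbol g(e)]$, $\boldsymbol c_2=\mathbb E[e^2\boldsymbol g(e)]$ and
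$$\widetilde{\boldsymbol g}(x)=\boldsymbol g(x)-\boldsymbol c_1x-\tfrac12\boldsymbol c_2(x^2-1),\qquad \boldsymbol\Sigma_K=\operatorname{Cov}\widetilde{\boldsymbol g}(e).$$
The matrix $\boldsymbol\Sigma_K$ is positive definite, because a nontrivial combination of the entries of $\boldsymbol g$ is bounded and nonconstant, hence not a polynomial. We write $\widehat\mu_j$ for the sample mean of group $j$.

## 3 Smooth tests in one-way fixed effects models

### 3.1 Heterogeneous group means with a common variance

Suppose that $\sigma_j=\sigma$ for all $j$, and let $\widehat\sigma^2=N^{-1}\sum_{i,j}(Y_{ij}-\widehat\mu_j)^2$. The statistic of JSW is
$$N\widehat\Psi_K^2=\boldsymbol U_N^\top\boldsymbol\Sigma_K^{-1}\boldsymbol U_N,\qquad \boldsymbol U_N=\frac1{\sqrt N}\sum_{i,j}\boldsymbol g\Big(\frac{Y_{ij}-\widehat\mu_j}{\widehat\sigma}\Big).$$
We measure the imbalance of the design by
$$\Gamma_N=\sum_j\frac1{N_j}-\frac{J^2}N=\sum_jN_j\Big(\frac1{N_j}-\frac JN\Big)^2 .$$

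**Theorem 1.** *Suppose Assumption 2.1 and $H_0$ hold, the variances are equal, and all $N_j\ge2$.*

*(i) If*
$$J=o(N)\quad\text{and}\quad\Gamma_N=o(N^{1/2}),\tag{3.1}$$
*then $\boldsymbol U_N=N^{-1/2}\sum_{i,j}\widetilde{\boldsymbol g}(e_{ij})+o_p(1)$ and $N\widehat\Psi_K^2\overset d\to\chi_K^2$.*

*(ii) Conversely, if $N\widehat\Psi_K^2\overset d\to\chi_K^2$ for some $K\ge2$, then (3.1) holds.*

The proof of (i) applies to every twice continuously differentiable orthonormal system, as allowed by JSW. Since $J^2\le N\sum_jN_j^{-1}$, the single condition $\sum_jN_j^{-1}=o(N^{1/2})$ is sufficient. For comparable group sizes, $J=o(N^{3/4})$ is sufficient. The exponent $3/4$ is sharp, since $\Gamma_N=J^2/(8N)$ when half of the groups have size $n$ and half have size $2n$. For balanced designs, (3.1) reduces to $J=o(N)$.

### 3.2 Heterogeneous group means and heterogeneous variances

In the general model (2.1), let $\widehat\sigma_j^2=N_j^{-1}\sum_i(Y_{ij}-\widehat\mu_j)^2$ and, with $0/0=0$,
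$$\boldsymbol\xi_j=\sum_{i=1}^{N_j}\boldsymbol g\Big(\frac{Y_{ij}-\widehat\mu_j}{\widehat\sigma_j}\Big).$$
Under $H_0$, the standardized residuals of a group of size $n$ are uniform on the sphere $\{\sum_ix_i=0,\ \sum_ix_i^2=n\}$. The null mean $\boldsymbol\nu_n$ and covariance $\boldsymbol V_n$ of $\boldsymbol\xi_j$ are therefore known functions of $n=N_j$. Define
$$N\overline\Psi_K^2=\Big(\sum_j(\boldsymbol\xi_j-\boldsymbol\nu_{N_j})\Big)^\top\Big(\sum_j\boldsymbol V_{N_j}\Big)^{-1}\Big(\sum_j(\boldsymbol\xi_j-\boldsymbol\nu_{N_j})\Big).$$
Standardizing each sample separately is classical (Wilk and Shapiro, 1968; Pettitt, 1977). The next result shows that the resulting smooth test is valid for every mixture of small and large groups.

**Theorem 2.** *Suppose Assumptions 2.1 and 2.2 hold in model (2.1).*

*(i) Each $\boldsymbol V_n$, $n\ge3$, is positive definite, and $N\overline\Psi_K^2\overset d\to\chi_K^2$ under $H_0$.*

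*(ii) Let $e$ have density $(1-N^{-1/2})\phi+N^{-1/2}q$, where $q$ is a density with mean zero, unit variance and $\int q^2/\phi<\infty$. If $J=o(N)$, then $N\overline\Psi_K^2\overset d\to\chi_K^2(\boldsymbol\Delta^\top\boldsymbol\Sigma_K^{-1}\boldsymbol\Delta)$, where $\boldsymbol\Delta=\int\boldsymbol gq$.*

*(iii) If the law of $e$ is fixed and $J=o(N)$, then $\overline\Psi_K^2\overset p\to\boldsymbol a^\top\boldsymbol\Sigma_K^{-1}\boldsymbol a$, where $\boldsymbol a=\mathbb E\boldsymbol g(e)$.*

The limits in (ii) and (iii) are those that JSW obtain for a single i.i.d. sample. Fitting $o(N)$ means and variances thus costs no local power in these directions. Table 1 compares the conditions.

**Table 1.** Conditions for the $\chi_K^2$ null limit.

| Model | JSW | This paper |
|---|---|---|
| Unequal means | $\min_jN_j\to\infty$, $J=o(N^{1/2})$, $\sum_jN_j^{-1}=o(1)$ | (3.1) for their statistic; $N_j\ge3$ for $\overline\Psi_K^2$ |
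| Unequal variances | $\min_jN_j\to\infty$, $J=o(N^{1/2})$, comparable $N_j$ and $\sigma_j$ | $N_j\ge3$ |
| Both unequal | Not treated | $N_j\ge3$ |

## 4 Data-driven choice of the components

As in Ledwina (1994), Kallenberg and Ledwina (1997) and JSW, let $\widehat K$ be the smallest maximizer of $N\overline\Psi_k^2-k\log N$ over $1\le k\le D$, with $D$ fixed. To reach all alternatives in the common variance model, we add a growing collection of Fourier components. Put
$$\ell=\log N,\qquad S^2=\frac1{N-J}\sum_{i,j}(Y_{ij}-\widehat\mu_j)^2,\qquad \widetilde S=\exp\big(\lfloor\ell\log S\rfloor/\ell\big).$$
The rounding of $S$ is Le Cam's discretization device. For $n\ge2$, cut group $j$ into $\lfloor N_j/n\rfloor$ disjoint blocks of $n$ consecutive observations, and let $B_n$ be the total number of blocks.

*Low frequencies.* Let $n\in\{3,n_1\}$, where $n_1=\lceil\ell\rceil+1$. From each observation in a block of size $n$, subtract the mean of the other $n-1$. Let $\widehat\psi_n$ be the empirical characteristic function of these $nB_n$ values. Set
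$$A_n=\sqrt{nB_n}\sup_{0<|t|\le2\sqrt\ell}\frac{|\widehat\psi_n(t/S)-\psi_n^0(t)|}{t^2},\qquad\psi_n^0(t)=\exp\Big\{-\frac{nt^2}{2(n-1)}\Big\},$$
with $A_n=0$ if $B_n=0$. The weight $t^{-2}$ is that of the Fourier metric of Gabetta, Toscani and Wennberg (1995).

*High frequencies.* For $m\in\{0,1,2,4,8,\dots\}$, define values $X_a$ and a set $\mathcal P_m$ of ordered pairs as follows.

- For $m=0$, the $X_a$ are the observations, and $\mathcal P_0$ contains the pairs of distinct observations from the same group.
- For $m\ge1$, use blocks of size $2m$. The $X_a$ are the first $m$ observations of each block minus the mean of its last $m$. The set $\mathcal P_m$ contains the pairs from different blocks.

Within-group differences are a standard tool in deconvolution with replicates (Delaigle, Hall and Meister, 2008). With $G_m=|\mathcal P_m|$, put
$$W_{m,T}=\frac1{\sqrt{G_mT}}\sum_{(a,a')\in\mathcal P_m}\int_T^{2T}\cos\frac{t(X_a-X_{a'})}{\widetilde S}\,\mathrm dt,\qquad T\in\{\sqrt\ell,2\sqrt\ell,4\sqrt\ell,\dots\}.$$
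Call $(m,T)$ admissible if $T\le G_m/\ell$.

Choose $\lambda_N$ with $C_*\sqrt{\log\ell}\le\lambda_N\le\ell$ for large $N$, where $C_*$ is a sufficiently large absolute constant. The explicit choice $\lambda_N=\log\log N$ is allowed. The data-driven statistic is
$$\mathcal T_N=N\overline\Psi_{\widehat K}^2+\sum_{n\in\{3,n_1\}}A_n^2\,\mathbf 1\{A_n>\ell\}+\sum_{(m,T)\text{ admissible}}W_{m,T}^2\,\mathbf 1\{W_{m,T}>\lambda_N\}.$$
We reject when $\mathcal T_N>\chi^2_{1,1-\alpha}$, with $\mathcal T_N=\infty$ if $S=0$. The search over dyadic scales follows Spokoiny (1996) and Fromont and Laurent (2006). Adding terms that vanish with high probability under the null is the power enhancement principle of Fan, Liao and Yao (2015).

**Theorem 3.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) Under $H_0$, $\mathbb P(\widehat K=1)\to1$ and $N\overline\Psi_{\widehat K}^2\overset d\to\chi_1^2$. If the variances are equal, then also $\mathbb P(\mathcal T_N=N\overline\Psi_1^2)\to1$ and $\mathcal T_N\overset d\to\chi_1^2$. These limits are uniform in the means and variances.*

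*(ii) If the variances are equal and $e$ has any fixed nondegenerate nonnormal law, with no moment condition, then $\mathcal T_N\overset p\to\infty$.*

## 5 Optimal separation rates

In this section the variances are equal and $e$ has density $f$. Write $f^*(t)=\int\mathrm e^{\mathrm itx}f(x)\,\mathrm dx$ and $\|f\|_{H^s}^2=(2\pi)^{-1}\int(1+t^2)^s|f^*(t)|^2\,\mathrm dt$. Fix $s>0$ and $L>\max\{15,\|\phi\|_{H^s}\}$. Let $\mathcal F(\rho)$ be the set of densities with mean zero and unit variance such that
$$\int x^6f(x)\,\mathrm dx\le L,\qquad\|f\|_{H^s}\le L,\qquad\|f-\phi\|_2\ge\rho .$$
The *size* of a test is its largest null rejection probability over all $\mu_j$ and $\sigma$. Its *minimum power* on $\mathcal F(\rho)$ is its smallest rejection probability over $f\in\mathcal F(\rho)$ and all $\mu_j$ and $\sigma$.

The function
$$I_N(T)=\sum_jN_j^2+\Big(\sum_jN_j\,\mathrm e^{-T^2/N_j}\Big)^2$$
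is decreasing. Let $T_N$ be the unique positive solution of $T^{4s+1}=I_N(T)$, and put $\rho_N=T_N^{-s}$.

**Theorem 4.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\alpha,\beta\in(0,1)$. There are $c,C>0$, depending only on $s,L,\alpha,\beta$, such that the following hold along every sequence of designs for all large $N$.*

*(i) Every test of size at most $\alpha$ has minimum power at most $\alpha+\beta$ on $\mathcal F(c\rho_N)$.*

*(ii) Some test of size at most $\alpha$ has minimum power at least $1-\beta$ on $\mathcal F(C\rho_N)$.*

*(iii) The test based on $\mathcal T_N$, which uses neither $s$ nor $L$, has minimum power at least $1-\beta$ on $\mathcal F(C\lambda_N^{2s/(4s+1)}\rho_N)$.*

The quantity $I_N(T)$ counts the pairs of observations that are informative at frequency $T$. Pairs from the same group always count, because their difference is free of $\mu_j$. Pairs from different groups are discounted once the wavelength $1/T$ falls below the precision $N_j^{-1/2}$ of the group means. With the smallest permitted $\lambda_N$, the extra factor in (iii) is of order $(\log\log N)^{s/(4s+1)}$, as for adaptive tests in a single sample.

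**Corollary 1.** *For $J$ groups of equal size $n\ge3$,*
$$\rho_N\asymp\min\Big\{(Nn)^{-s/(4s+1)},\ \big[n\log\big(1+N^{4/(4s+1)}/n\big)\big]^{-s/2}\Big\}.$$
*The single-sample rate $N^{-2s/(4s+1)}$ is attainable if and only if $J=O\big(1+N^{(4s-3)/(4s+1)}\big)$.*

**Remark 1.** For $s>3/4$ and $n\asymp N^\nu$, there are three regimes.

| Group size | Rate $\rho_N$ |
|---|---|
| $0\le\nu<2/(4s-1)$ | $(Nn)^{-s/(4s+1)}$ |
| $2/(4s-1)\le\nu<4/(4s+1)$ | $(n\log N)^{-s/2}$ |
| $4/(4s+1)\le\nu\le1$ | $N^{-2s/(4s+1)}$ |

In the middle regime, adding groups improves the rate only logarithmically. The order $J\asymp N^{1/2}$ is the boundary for the single-sample rate only when $s=7/4$.

## 6 Concluding remarks

We have characterized the designs for which the residual smooth test is valid, given a version that needs no growth condition, and determined the optimal rate of detection under a common variance.

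Three questions are left open. We have not found the separation rate under unequal variances. We have not determined for which designs the iterated logarithm in Theorem 4(iii) is necessary. Finally, the thresholds in $\mathcal T_N$ are justified asymptotically, and we have not studied their finite-sample calibration.

## Appendix

Constants implied by $\lesssim$ never depend on the design. We write $\|X\|_{(p)}=(\mathbb E|X|^p)^{1/p}$. The functions $\boldsymbol g$, $(1+x^2)\boldsymbol g'$ and $(1+x^2)\boldsymbol g''$ are bounded. Under $H_0$, integration by parts gives $\mathbb E\boldsymbol g'(e)=\boldsymbol c_1$ and $\mathbb E[e\boldsymbol g'(e)]=\boldsymbol c_2$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let the errors be standard normal. For a group $e_1,\dots,e_n$ with $n\ge2$, let $\bar e$ be its mean and $u=n^{-1}\sum_i(e_i-\bar e)^2$.*

*(a) If $|h'(0)|+\|h''\|_\infty\lesssim1$, then $\sum_ih(e_i-\bar e)=\sum_i\{h(e_i)-e_i\mathbb Eh'(e)\}+R$ with $\|R\|_{(4)}\lesssim1$.*

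*(b) $\sum_i\boldsymbol g((e_i-\bar e)/\sqrt u)=\sum_i\widetilde{\boldsymbol g}(e_i)+R$ with $\|R\|_{(4)}\lesssim1$.*

*(c) Let $Z_j=\sum_i\zeta(e_{ij})+R_j$, where $R_j$ depends only on group $j$. Suppose the vectors $\zeta(e)$ and $R_j$, which may depend on $N$, are centered and have uniformly bounded fourth moments. Then $\operatorname{Cov}Z_j=O(N_j)$ and $\sum_jR_j=O_p(\sqrt J)$. Moreover, $N^{-1/2}\sum_jZ_j\overset d\to\mathcal N(0,\boldsymbol V)$ whenever its covariance converges to $\boldsymbol V$.*

*Proof.* Every centered average below has $L^8$ norm $O(n^{-1/2})$. In (a), Taylor's formula gives $R=-\bar e\sum_i\{h'(e_i)-\mathbb Eh'(e)\}+O(n\bar e^2)$, and Hölder's inequality applies.

In (b), the map $(a,u)\mapsto\boldsymbol g((x-a)/\sqrt u)$ has bounded second derivatives on $\mathbb R\times[1/2,3/2]$, uniformly in $x$. So for $|u-1|\le1/2$, the sum equals
$$\sum_i\boldsymbol g(e_i)-\bar e\sum_i\boldsymbol g'(e_i)-\frac{u-1}2\sum_ie_i\boldsymbol g'(e_i)+O\big(n\{\bar e^2+(u-1)^2\}\big).$$
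The same holds for $|u-1|>1/2$, since $\boldsymbol g$, $\boldsymbol g'$ and $x\boldsymbol g'$ are bounded. Replace the last two sums by $n\boldsymbol c_1$ and $n\boldsymbol c_2$, and use $u-1=n^{-1}\sum_i(e_i^2-1)-\bar e^2$. All errors are bounded in $L^4$.

In (c), the first two claims are immediate. At most $\sqrt N$ groups have $N_j>\sqrt N$, so deleting their remainders changes $\sum_jZ_j$ by $O(N^{1/4})$ in $L^2$. What remains is a sum of independent terms, namely the $Z_j$ of the smaller groups and the $\zeta(e_{ij})$ of the larger ones. Their fourth moments sum to $O(\sum_{N_j\le\sqrt N}N_j^2+N)=O(N^{3/2})$, so Lyapunov's theorem applies. $\square$

*Expansion.* Take $\sigma=1$, and put
$$r_{ij}=e_{ij}-\bar e_j,\qquad v=1-J/N,\qquad x_{ij}=r_{ij}/\sqrt v,\qquad w_j=(1-N_j^{-1})/v\in[1/2,2].$$
Then $x_{ij}\sim\mathcal N(0,w_j)$, and the standardized residuals are $x_{ij}/S$. Here $S^2=N^{-1}\sum x_{ij}^2=1+O_p(N^{-1/2})$ and $\mathbb ES^2=1$.

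Since $x\boldsymbol g'(x)$ is Lipschitz, the Gaussian Poincaré inequality shows that $N^{-1}\sum x_{ij}\boldsymbol g'(x_{ij})$ differs from its mean $\boldsymbol d_N$ by $O_p(N^{-1/2})$. Expanding in $S^2$ gives
$$\boldsymbol U_N=\frac1{\sqrt N}\sum_{i,j}\boldsymbol h_N(r_{ij})+o_p(1),\qquad\boldsymbol h_N(r)=\boldsymbol g\Big(\frac r{\sqrt v}\Big)-\frac{\boldsymbol d_N}2\Big(\frac{r^2}v-1\Big).\tag{A.1}$$
After centering, Lemma 1(a) and (c) apply to the leading term. Its mean is $\boldsymbol b_N=N^{-1/2}\sum_jN_j\boldsymbol m(w_j)$, where $\boldsymbol m(w)=\mathbb E\boldsymbol g(\sqrt w\,e)$. We have
$$\boldsymbol m(1)=0,\qquad\sum_jN_j(w_j-1)=0,\qquad\sum_jN_j(w_j-1)^2=\Gamma_N/v^2.\tag{A.2}$$
As $\boldsymbol m''$ is bounded on $[1/2,2]$, it follows that $|\boldsymbol b_N|\lesssim\Gamma_N/\sqrt N$.

*Part (i).* Under (3.1), $\boldsymbol b_N\to0$ and $v\to1$. Also $N^{-1}\sum_jN_j|w_j-1|\le4J/N$, so $\boldsymbol d_N\to\boldsymbol c_2$. Hence $\boldsymbol h_N(e)-\mathbb E\boldsymbol h_N(e)-e\,\mathbb E\boldsymbol h_N'(e)\to\widetilde{\boldsymbol g}(e)$ in $L^2$. The centered remainders contribute $O_p(\sqrt{J/N})$ to (A.1). This proves the expansion, and the Chi-square limit follows.

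*Part (ii).* We have $\pi_2(z)=\sqrt5(6z^2-6z+1)$, and the bivariate normal orthant formula gives $\mathbb E\Phi(\sqrt w\,e)^2=\frac14+\frac1{2\pi}\arcsin\frac w{1+w}$. The second coordinate of $\boldsymbol m$ therefore satisfies
$$m_2'(w)=\frac{3\sqrt5}{\pi(1+w)\sqrt{1+2w}}.$$
Thus $m_2''$ is negative and bounded away from zero on $[1/2,2]$, and (A.2) yields $|\boldsymbol b_N|\gtrsim\Gamma_N/\sqrt N$.

The centered part of (A.1) is $O_p(1)$, so tightness of the statistic makes $\boldsymbol b_N$ bounded. Every subsequence then has a further subsequence on which $\boldsymbol b_N\to\boldsymbol b$, the covariance tends to some $\boldsymbol V$, and $J/N\to\tau$. There the statistic converges in law to $\sum_k(\sqrt{l_k}Z_k+z_k)^2$. The $Z_k$ are independent standard normal, the $l_k$ are the eigenvalues of $\boldsymbol\Sigma_K^{-1/2}\boldsymbol V\boldsymbol\Sigma_K^{-1/2}$, and $|z|=|\boldsymbol\Sigma_K^{-1/2}\boldsymbol b|$.

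Equating the logarithmic derivative of its Laplace transform with that of $\chi_K^2$ gives
$$\sum_k\frac{l_k}{1+2tl_k}+\sum_k\frac{z_k^2}{(1+2tl_k)^2}=\frac K{1+2t}.$$
This is an identity of rational functions. The limit at infinity and the double poles show that $z=0$. The simple poles then show that every $l_k=1$. Hence $\Gamma_N=o(\sqrt N)$ and $\boldsymbol V=\boldsymbol\Sigma_K$.

Suppose $\tau>0$. We have $\Gamma_N=o(N)$, and the reciprocals of the integers accumulate only at zero. So $\tau=1/n$ for an integer $n\ge2$, and all but $o(N)$ observations lie in groups of size $n$. In these groups, the $x_{ij}$ converge to standard normal variables with correlation $-1/(n-1)$. The first coordinate $g_1$ of $\boldsymbol g$ is odd, so the first coordinate of $\boldsymbol d_N$ vanishes. If $a_p$ are the orthonormal Hermite coefficients of $g_1$, Mehler's formula gives
$$\boldsymbol V_{11}=\sum_{p\ge3,\ p\text{ odd}}a_p^2\{1-(n-1)^{1-p}\}<\sum_{p\ge3,\ p\text{ odd}}a_p^2=(\boldsymbol\Sigma_K)_{11}.$$
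This contradiction shows that $\tau=0$. $\square$

### A.2 Proof of Theorem 2

If $\boldsymbol V_n$ were singular, there would be a nonconstant polynomial $p$ such that, with $F=p\circ\Phi$, the sum $\sum_iF(x_i)$ is constant on the residual sphere. For small real $z$, the sphere contains the point $(2z,-z+w,-z-w,0,\dots,0)$ with $w^2=n/2-3z^2$. The expression
$$F(2z)+F(-z+w)+F(-z-w)$$
is even in $w$, so it is an entire function of $z$, and hence constant.

Take $z=\mathrm iy$ with $y\to\infty$. Then $w$ is real, $w^2\ge3y^2$, and $|\Phi(\pm w-\mathrm iy)-\Phi(\pm w)|\le y\,\mathrm e^{(y^2-w^2)/2}$. So the last two terms stay bounded. The first is unbounded, because $|\Phi(2\mathrm iy)|\to\infty$. This contradiction shows that $\boldsymbol V_n$ is positive definite.

By Lemma 1(b), $\boldsymbol\nu_n=O(1)$ and $\boldsymbol V_n/n\to\boldsymbol\Sigma_K$. The eigenvalues of $N^{-1}\sum_j\boldsymbol V_{N_j}$ therefore lie in a fixed compact subset of $(0,\infty)$. Lemma 1(c), applied along subsequences, proves (i).

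If $J=o(N)$, then for each fixed $n_0$ the groups of size at most $n_0$ hold $o(N)$ observations. Hence $N^{-1}\sum_j\boldsymbol V_{N_j}\to\boldsymbol\Sigma_K$. Under $H_0$, Lemma 1 gives
$$N^{-1/2}\sum_j(\boldsymbol\xi_j-\boldsymbol\nu_{N_j})=N^{-1/2}\sum_{i,j}\widetilde{\boldsymbol g}(e_{ij})+o_p(1).$$
The log-likelihood ratio in (ii) is $N^{-1/2}\sum(q/\phi-1)(e_{ij})-\frac12\int(q-\phi)^2/\phi+o_p(1)$. Le Cam's third lemma gives the shift $\int\widetilde{\boldsymbol g}q=\boldsymbol\Delta$, which proves (ii).

For (iii), $\boldsymbol g$ is bounded and Lipschitz, so $\boldsymbol\xi_j/N_j\to\boldsymbol a$ in $L^1$ as $N_j\to\infty$. Thus $N^{-1}\sum_j(\boldsymbol\xi_j-\boldsymbol\nu_{N_j})\to\boldsymbol a$ in $L^1$. $\square$

### A.3 Proof of Theorem 3

Write $f^*$ for the characteristic function of $e$, whether or not a density exists. Put
$$\psi_n(t)=f^*(t)\,f^*\Big(\frac{-t}{n-1}\Big)^{n-1},\qquad\delta_n=\sup_{0<|t|\le1.5\sqrt\ell}\frac{|\psi_n(t)-\psi_n^0(t)|}{t^2}.$$

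**Lemma 2.** *Uniformly over error laws with $\mathbb Ee^6\le L$, we have $S/\sigma=1+O_p(N^{-1/2})$ and*
$$A_n\ge(\sigma/S)^2\sqrt{nB_n}\,\delta_n-O_p(\sqrt\ell).$$
*Under $H_0$, $A_n=O_p(\sqrt\ell)$.*

*Proof.* By invariance take $\sigma=1$. The variable
$$(N-J)S^2=\sum_{i,j}(1-N_j^{-1})e_{ij}^2-\sum_jN_j^{-1}\sum_{i\ne i'}e_{ij}e_{i'j}\tag{A.3}$$
has mean $N-J$ and variance $O(N)$. This proves the first claim.

Assume $B_n\ge1$. The values $X_1,\dots,X_n$ from one block sum to zero, and each has characteristic function $\psi_n$. So $Z(t)=t^{-2}\{\widehat\psi_n(t)-\psi_n(t)\}$ is the centered average of $p_t(X_i)$ over all blocks, where
$$p_t(x)=t^{-2}(\mathrm e^{\mathrm itx}-1-\mathrm itx),\qquad \partial_xp_t(x)=-x\int_0^1\mathrm e^{\mathrm itvx}\,\mathrm dv.$$
Both $p=p_t$ and $p=\partial_tp_t$ satisfy $|p'(x)|\le1+x^2$, uniformly in $t$.

Replace $e_1$ by an independent copy $e_1+\Delta$. This moves $X_1$ by $\Delta$ and every other $X_i$ by $-\Delta/(n-1)$. It changes $\sum_ip(X_i)$ by at most a constant times
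$$|\Delta|\Big(1+\Delta^2+X_1^2+\frac1{n-1}\sum_{i>1}X_i^2\Big),$$
which is bounded in $L^2$ by Hölder's inequality. The Efron–Stein inequality gives $\operatorname{Var}\sum_ip(X_i)\lesssim n$. Hence $\mathbb E|Z(t)|^2+\mathbb E|Z'(t)|^2\lesssim(nB_n)^{-1}$, and integrating $Z'$ gives
$$\mathbb E\sup_{|t|\le3\sqrt\ell}|Z(t)|\lesssim\sqrt{\ell/(nB_n)}.$$
Now substitute $t=Su$ in $A_n$ and use $|\psi_n^0(Su)-\psi_n^0(u)|\le u^2|S^2-1|$. Both claims follow, since $\psi_n=\psi_n^0$ under $H_0$. $\square$

The next lemma recovers $f^*$ from $\psi_n$. It is a quantitative form of the iteration behind Pólya's (1923) characterization of the normal law.

**Lemma 3.** *Let $k=n-1\ge2$, $\epsilon\ge0$ and $\epsilon R^2\mathrm e^{3R^2/16}\le1/2$. If $|\psi_n(t)-\psi_n^0(t)|\le\epsilon t^2$ for $|t|\le R$, then*
$$|f^*(t)-\mathrm e^{-t^2/2}|\le7\epsilon t^2\mathrm e^{t^2/(2k)}\qquad(|t|\le R).$$

*Proof.* Put $F(t)=f^*(t)\mathrm e^{t^2/2}$. For $|t|\le R/2$,
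$$|F(t)F(-t/k)^k-1|\le\epsilon t^2\mathrm e^{3t^2/4}\le1/8.$$
So $F$ has no zero on this interval, and its continuous logarithm $u$ with $u(0)=0$ satisfies $|u(t)+ku(-t/k)|\le2\epsilon t^2\mathrm e^{3t^2/4}$. Since $\mathbb Ee=0$, we have $u(t)=o(t)$ at zero. Iterating gives
$$|u(t)|\le2\epsilon t^2\mathrm e^{3t^2/4}\sum_{p\ge0}k^{-p}\le4\epsilon t^2\mathrm e^{3t^2/4}\qquad(|t|\le R/2).$$
For $|t|\le R$, the number $z=ku(-t/k)$ thus satisfies $|z|\le2\epsilon t^2\mathrm e^{3t^2/16}\le1$. Finally,
$$f^*(t)-\mathrm e^{-t^2/2}=\{\psi_n(t)-\psi_n^0(t)\}\,\mathrm e^{t^2/(2k)-z}+\mathrm e^{-t^2/2}(\mathrm e^{-z}-1).$$
The two terms are at most $3\epsilon t^2\mathrm e^{t^2/(2k)}$ and $4\epsilon t^2$ in modulus. $\square$

On the event $|\log(S/\sigma)|<1/(2\ell)$, the ratio $\kappa=\sigma/\widetilde S$ takes one of at most two deterministic values, each with $|\log\kappa|\le2/\ell$. Under the conditions of Lemma 2 this event has probability tending to one uniformly. By a union bound, it suffices to study $W_{m,T}$ with $\widetilde S$ replaced by $\sigma/\kappa$ for a fixed such $\kappa$. We do so from now on. Equivalently, the errors are $\kappa e_{ij}$ and the divisor is one.

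We use Theorem 3.3 of Giné, Latała and Zinn (2000), combined with the decoupling inequality of de la Peña and Montgomery-Smith (1995). Let the $X_a$ be independent. Let the kernels $h_{aa'}(x,y)=h_{a'a}(y,x)$ be bounded and centered in each argument, with $h_{aa}=0$. Then, with absolute constants,
$$\mathbb P\Big(\Big|\sum_{a,a'}h_{aa'}(X_a,X_{a'})\Big|>z\Big)\le C\exp\Big[-c\min\Big\{\frac{z^2}{\Theta_1^2},\frac z{\Theta_2},\Big(\frac z{\Theta_3}\Big)^{2/3},\Big(\frac z{\Theta_4}\Big)^{1/2}\Big\}\Big].\tag{A.4}$$
Here $\Theta_1^2=\sum\mathbb Eh_{aa'}^2$, $\Theta_3^2=\sup_{a,x}\sum_{a'}\mathbb Eh_{aa'}(x,X_{a'})^2$ and $\Theta_4=\max\|h_{aa'}\|_\infty$. The number $\Theta_2$ is the supremum of $\sum\mathbb E[h_{aa'}(X_a,X_{a'})u_a(X_a)v_{a'}(X_{a'})]$ subject to $\sum\mathbb Eu_a^2\le1$ and $\sum\mathbb Ev_a^2\le1$.

**Lemma 4.** *Under $H_0$, for admissible $(m,T)$ and $\lambda\ge2$, we have $\mathbb EW_{m,T}^2\le C$ and*
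$$\mathbb P(|W_{m,T}|>\lambda)\le CT^{-3}+C\exp\{-c\min(\lambda^2,\ell^{1/4})\},$$
*with absolute constants.*

*Proof.* If $m\ge1$, condition on the subtracted means. In all cases the $X_a$ are then independent normal variables with variance $\kappa^2$. Write $G=G_m$, and let $d_a$ be the number of partners of $a$ in $\mathcal P_m$. Then $d_a\le\sqrt G\le N$.

The kernel $k(x)=\int_T^{2T}\cos(tx)\,\mathrm dt$ satisfies $|k|\le T$ and $\int k^2=\pi T$. Since $\kappa^2T^2\ge\ell-4$,
$$\sup_x|\mathbb Ek(x-X_a)|\le\int_T^\infty\mathrm e^{-\kappa^2t^2/2}\,\mathrm dt\lesssim\frac1{T\sqrt N},\qquad|\mathbb Ek(X_a-X_{a'})|\lesssim\frac1{TN}.$$
In the Hoeffding decomposition of $\sum_{\mathcal P_m}k(X_a-X_{a'})$, the constant and linear parts therefore have second moment
$$\lesssim T^{-2}\Big(G^2/N^2+\sum_ad_a^2/N\Big)\lesssim G/T^2.$$
By Chebyshev's inequality, they account for the term $CT^{-3}$.

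For the degenerate part, the densities $p_a$ of the $X_a$ are bounded, so $\sup_x\mathbb Ek(x-X_a)^2\lesssim T$. This gives $\Theta_1^2\lesssim GT$ and $\Theta_3^2\lesssim\sqrt G\,T$, and clearly $\Theta_4\lesssim T$. By Plancherel's theorem,
$$|\mathbb E[k(X_a-X_{a'})u(X_a)v(X_{a'})]|\le2\pi\|up_a\|_2\|vp_{a'}\|_2\lesssim\|u(X_a)\|_{(2)}\|v(X_{a'})\|_{(2)}.$$
Centering the kernel amounts to centering $u$ and $v$. Summing over pairs with the Cauchy–Schwarz inequality gives $\Theta_2\lesssim\sqrt G$.

Apply (A.4) with $z=\lambda\sqrt{GT}/2$. Up to constants, the four entries of the minimum are at least $\lambda^2$, $T^{1/2}$, $G^{1/6}$ and $(G/T)^{1/2}$. The last three are at least $\ell^{1/4}$, because $\sqrt\ell\le T\le G/\ell$. This proves the tail bound. The second moment bound follows from $\Theta_1^2\lesssim GT$. $\square$

*Part (i).* By Theorem 2, each $N\overline\Psi_k^2$ is tight, and its null law is free of the parameters. The penalty diverges, so $\mathbb P(\widehat K=1)\to1$. By Lemma 2, $\mathbb P(A_n>\ell)\to0$. There are $O(\ell)$ values of $m$ and $O(\ell^2)$ admissible pairs. By Lemma 4, the probability that some $W_{m,T}$ exceeds $\lambda_N$ is at most
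$$o(1)+C\ell\cdot\ell^{-3/2}+C\ell^2\exp\{-c\min(\lambda_N^2,\ell^{1/4})\}.$$
This tends to zero when $cC_*^2\ge3$.

*Part (ii).* Take $\sigma=1$. Since $3B_3\ge N/2$, it suffices to find a fixed $t\ne0$ at which $\widehat\psi_3(t/S)$ converges in probability to a limit other than $\psi_3^0(t)$.

If the variance is finite, standardize $e$. The second sum in (A.3) has variance $O(J)$, and the law of large numbers with bounded weights applies to the first. So $S\overset p\to1$. The Lipschitz constant of $\widehat\psi_3$ is $O_p(1)$, and hence $\widehat\psi_3(t/S)\overset p\to\psi_3(t)$. By Lemma 3 with $\epsilon=0$, $\psi_3(t)\ne\psi_3^0(t)$ for some $t$.

If the variance is infinite, then $\mathbb E(e_1-e_2)^2=\infty$. The residual sum of squares is at least the sum of $B_3$ independent copies of $(e_1-e_2)^2/2$, so $S\overset p\to\infty$. It follows that $\widehat\psi_3(1/S)\overset p\to1\ne\psi_3^0(1)$. $\square$

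### A.4 Proof of Theorem 4(ii) and (iii)

Write
$$M=\sum_jN_j^2,\qquad P=\sum_jN_j\mathrm e^{-T_N^2/N_j},\qquad I=M+P^2=T_N^{4s+1}.$$
Then $N\le I\le2N^2$. Let $N(n)=\sum_jN_j\mathbf 1\{N_j\ge n\}$, so that $nB_n\ge N(n)/2$. For $1\le\lambda\le\ell$, put
$$T_*=\lambda^{-2/(4s+1)}T_N,\qquad\lambda(T)=\lambda\,(T_*/T)^{1/4}.$$
Let $H$ be a sufficiently large constant. Implied constants below do not depend on $H$ or $\lambda$.

**Claim.** *There is an $m$, depending only on the design, $s$ and $H$, such that for large $N$ all $(m,T)$ with $T\le T_*/8$ are admissible and the event*
$$\Omega=\{\max(A_3,A_{n_1})>\ell\}\cup\{W_{m,T}>\lambda(T)\text{ for some }T\le T_*/8\}$$
*has probability at least $1-C/\lambda-C/H-o(1)$, uniformly on $\mathcal F(CH^{1/4}T_*^{-s})$.*

*Step 1: choice of $m$.* If $P^2\le HM$, take $m=0$ and $\gamma=1$. Then $G_0=M-N\ge2M/3$.

Otherwise, let $\bar m$ be the smallest power of two that is at least $T_N^2$, and put $\gamma_m=\exp\{-T_N^2/(8m)\}$. Each group has either $2m\le N_j<4m$ for a power of two $m<\bar m$, or $N_j\ge2\bar m$. Summing over powers of two, we get
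$$P\lesssim\sum_{m\le\bar m}mB_{2m}\gamma_m^2,\qquad\sum_{m\le\bar m}\gamma_m\lesssim1.$$
So some $m$ satisfies $mB\gamma\gtrsim P$, where $B=B_{2m}$ and $\gamma=\gamma_m$. Since $4m^2B\le M<P^2/H$, we have $B\gamma\ge B\gamma^2\gtrsim H$. In particular $B\ge2$, and $G_m=B(B-1)m^2\gtrsim P^2/\gamma^2$.

In both cases, with $G=G_m$,
$$G\gamma^2\gtrsim I/H.\tag{A.5}$$
As $T_*\le I^{1/(4s+1)}$ and $I\ge N$, admissibility follows.

Let $F(t)=f^*(\kappa t)$. In the second case, $\gamma\gtrsim P/N\ge N^{-1/2}$, so $m\ge T_N^2/(8\ell)\ge T_N$ for large $N$. For $|u|\le1/4$ we have $|F(u)|\ge1-\kappa^2u^2/2\ge\mathrm e^{-u^2}$. Hence $\chi(t)=F(-t/m)^m$ satisfies
$$|\chi(t)|^2\ge\mathrm e^{-2t^2/m}\ge\gamma\qquad(|t|\le T_N/4).\tag{A.6}$$

*Step 2: power in one band.* Fix $T\le T_*/8$, and put $\mathcal E_T=\int_T^{2T}|F|^2$ and $U=\sqrt{GT}\,W_{m,T}$. We work in the real Hilbert space with inner product $\langle V,V'\rangle=\operatorname{Re}\int_T^{2T}V\overline{V'}$.

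For i.i.d. elements $V_1,\dots,V_q$, let $\zeta=\mathbb E\langle V_1,V_2\rangle^2$ and $U_q=\sum_{a\ne b}\langle V_a,V_b\rangle$. The operator $\mathbb E[V_1\otimes V_1]$ has Hilbert–Schmidt norm $\sqrt\zeta$, so $\mathbb E\langle V_1,\mathbb EV_1\rangle^2\le\sqrt\zeta\,\|\mathbb EV_1\|^2$. Hoeffding's variance formula then gives
$$\mathbb EU_q=q(q-1)\|\mathbb EV_1\|^2,\qquad\operatorname{Var}U_q\le4q\sqrt\zeta\,\mathbb EU_q+2q^2\zeta.\tag{A.7}$$
We also have $\zeta\le\int_T^{2T}\int_T^{2T}|\mathbb E[V_1(t)\overline{V_1(t')}]|^2\,\mathrm dt\,\mathrm dt'$.

If $m=0$, apply (A.7) in each group with $V_a(t)=\exp(\mathrm it\kappa e_a)$. Here $\zeta\le T\|F\|_2^2\lesssim T$. Summing over groups gives $\mathbb EU=G\mathcal E_T$ and $\operatorname{Var}U\lesssim\sqrt{GT}\,\mathbb EU+GT$.

If $m\ge1$, apply (A.7) to the $B$ block sums $V_b(t)=\sum_{a\in b}\exp(\mathrm itX_a)$. They satisfy $\mathbb EV_b=mF\chi$ and
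$$\mathbb E[V_b(t)\overline{V_b(t')}]=\chi(t-t')\{mF(t-t')+m(m-1)F(t)\overline{F(t')}\}.$$
By (A.6), $\mathbb EU\ge G\gamma\mathcal E_T$. Since $B\gamma\gtrsim H$,
$$B\sqrt\zeta\lesssim Bm\sqrt T+Bm^2\mathcal E_T\lesssim\sqrt{GT}+\mathbb EU/H.$$

In both cases, Chebyshev's inequality gives $\mathbb P\{W_{m,T}\le\lambda(T)\}\lesssim1/\lambda+1/H$ whenever
$$G\gamma\mathcal E_T\ge2\lambda(T)\sqrt{GT}.\tag{A.8}$$

*Step 3: low frequencies.* If $\sqrt{nB_n}\,\delta_n>3\ell$ for some $n\in\{3,n_1\}$, then Lemma 2 gives $\mathbb P(\Omega)\to1$. Assume the contrary. Since $T_N\ge N^{1/(4s+1)}$, the groups of size less than $n_1$ contribute $o(1)$ to $P$. Hence
$$I\lesssim\ell N+N(n_1)^2.$$
Let $R=\mathrm e^{2/\ell}\sqrt\ell$, so that $R^2=\ell+O(1)$. Apply Lemma 3 with $\epsilon=3\ell/\sqrt{nB_n}$, taking $n=3$ if $N(n_1)<\sqrt N$ and $n=n_1$ otherwise. Its condition holds, because $\epsilon R^2\mathrm e^{3R^2/16}\lesssim\ell^2N^{-1/4+3/16}\to0$.

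The resulting bound on $\sup_{|t|\le R}|f^*-\phi^*|$ is $O(\ell^2N^{-1/4})$ in the first case and $O(\ell^2N(n_1)^{-1/2})$ in the second. In each case it is $O(\ell^3I^{-1/4})$. Therefore
$$\int_0^R|f^*-\phi^*|^2\lesssim\ell^7I^{-1/2}=o(T_N^{-2s}).\tag{A.9}$$

*Step 4: conclusion of the Claim.* Suppose that, for one of the values of $\kappa$, (A.8) fails for every $T\le T_*/8$. These bands cover $[\sqrt\ell,T_*/8]$. By (A.5) and a geometric sum,
$$\int_{\sqrt\ell}^{T_*/8}|F|^2\lesssim\sum_{T\le T_*/8}\lambda(T)\sqrt{HT/I}\lesssim\lambda\sqrt{HT_*/I}=\sqrt H\,T_*^{-2s}.$$
The Sobolev bound gives $\int_{T_*/8}^\infty|F|^2\lesssim T_*^{-2s}$. Also $\kappa\sqrt\ell\le R$ and $\int_{\kappa\sqrt\ell}^\infty|\phi^*|^2\lesssim1/N=o(T_N^{-2s})$. Together with (A.9) and Plancherel's theorem, these bounds yield $\|f-\phi\|_2^2\lesssim\sqrt H\,T_*^{-2s}$.

This is impossible on $\mathcal F(CH^{1/4}T_*^{-s})$ when $C$ is large. So for each value of $\kappa$, some band satisfies (A.8), and Step 2 proves the Claim.

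For (ii), take $\lambda$ and $H$ to be large constants and reject on $\Omega$. By Lemmas 2 and 4, the size is at most $o(1)+C\sum_{T\le T_*/8}\lambda(T)^{-2}\le o(1)+C'/\lambda^2$. The Claim gives the power.

For (iii), take $\lambda=\lambda_N$ and $H$ a large constant. On $\Omega$ we have $\mathcal T_N\ge\lambda_N^2\to\infty$, and $T_*^{-s}=\lambda_N^{2s/(4s+1)}\rho_N$. $\square$

### A.5 Proof of Theorem 4(i)

We use Ingster's random-sign construction (Ingster and Suslina, 2003). The additional work lies in bounding the second moment of the likelihood ratio of the residuals.

*Step 1: the alternatives.* Let $T=\lceil T_N\rceil$ and $a=\eta T^{-s}$, where $\eta\in(0,1)$ is a small constant. Then
$$N\le T^{4s+1},\qquad a^4I_N(T)\le\eta^4T.\tag{A.10}$$
Let $\omega$ be the Meyer wavelet (Meyer, 1992). It is a real Schwartz function with orthonormal integer translates, and $\omega^*$ is supported in $\{2\le|t|\le9\}$. For $\theta\in\mathbb R^T$, define
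$$u_\theta(x)=a\sum_{k=1}^T\theta_k\,\omega(Tx-k).$$
Then $\|u_\theta\|_2=a|\theta|/\sqrt T$, and $u_\theta^*$ is supported in $\{2T\le|t|\le9T\}$.

For $\theta\in\{-1,1\}^T$, we have $\|u_\theta\|_\infty+\|u_\theta\|_1\lesssim a$, so $|u_\theta|\le1$ for large $N$. The Fourier transform of $x^p\phi(x)$ is a polynomial times $\mathrm e^{-t^2/2}$. Parseval's identity therefore gives
$$\Big|\int x^p\phi(x)\,\mathrm e^{\mathrm iyx}u_\theta(x+z)\,\mathrm dx\Big|\lesssim\mathrm e^{-T^2/3}\qquad(0\le p\le6,\ |y|\le T,\ z\in\mathbb R).\tag{A.11}$$
So $p_\theta=\phi(1+u_\theta)/c_\theta$ is a density for some $c_\theta=1+O(\mathrm e^{-T^2/3})$. Its first six moments differ from those of $\phi$ by $O(\mathrm e^{-T^2/3})$.

Multiplication by $\phi$ is bounded on $H^s$, so $\|\phi u_\theta\|_{H^s}\lesssim aT^s=\eta$. By the rapid decay of $\omega$, the $L^2$ norm of $u_\theta$ outside $[-1,2]$ is $o(a)$, so $\|\phi u_\theta\|_2\gtrsim a$. For small $\eta$ and large $N$, the standardized version of $p_\theta$ thus lies in $\mathcal F(c\rho_N)$, with $c$ proportional to $\eta$. The standardization is absorbed in $\mu_j$ and $\sigma$, so errors with density $p_\theta$ are a permitted alternative.

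Let $\theta$ be uniform on $\{-1,1\}^T$. Under both hypotheses, give the $\mu_j$ independent $\mathcal N(0,\tau^2)$ priors. As $\tau\to\infty$ with $N$ fixed, the joint law of the residuals and the group means is within $o(1)$ in total variation of the law of the residuals and an independent $\mathcal N(0,\tau^2\mathrm{Id})$ vector. It therefore suffices to show that the null law and the mixture law of the residuals are within $\beta$ in total variation.

For a group of size $n$ with residual vector $r$, the likelihood ratio is $c_\theta^{-n}L_\theta(r)$, where $L_\theta(r)=\mathbb E_0[\prod_i\{1+u_\theta(e_i)\}\mid r]$. Put $Q_n=\mathbb E_0[L_\theta L_{\theta'}]\ge0$, where $\theta'$ is an independent copy of $\theta$. Since $c_\theta^N\to1$ uniformly, the Chi-square divergence between the two residual laws equals
$$\{1+o(1)\}\,\mathbb E_{\theta,\theta'}\prod_jQ_{N_j}-1.\tag{A.12}$$

*Step 2: a formula for $Q_n$.* Let $\xi,\xi'$ be independent $\mathcal N(0,1/n)$ variables, independent of $r$. Then
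$$Q_n=\mathbb E\prod_i\{1+u_\theta(r_i+\xi)\}\{1+u_{\theta'}(r_i+\xi')\}.$$
The difference $\Delta=\xi-\xi'$ is independent of the vector $x$ with entries $x_i=r_i+(\xi+\xi')/2$. The mean $\bar x$ has variance $1/(2n)$, so $x$ has density $\sqrt2\,\mathrm e^{-n\bar x^2/2}\prod_i\phi(x_i)$. Write $\mathrm e^{-n\bar x^2/2}=\mathbb E\exp(\mathrm iy\sum_ix_i)$ with an independent $y\sim\mathcal N(0,1/n)$. The integral over $x$ then factorizes:
$$Q_n=\sqrt2\,\mathbb E_{y,\Delta}\Big[\int\phi(x)\,\mathrm e^{\mathrm iyx}\{1+u_\theta(x+\tfrac\Delta2)\}\{1+u_{\theta'}(x-\tfrac\Delta2)\}\,\mathrm dx\Big]^n.$$

The inner integral equals $\mathrm e^{-y^2/2}+Z$ plus two terms linear in $u_\theta$ or $u_{\theta'}$, where
$$Z=\int\phi(x)\,\mathrm e^{\mathrm iyx}u_\theta(x+\tfrac\Delta2)\,u_{\theta'}(x-\tfrac\Delta2)\,\mathrm dx.$$
For fixed $(y,\Delta)$, this is a bilinear form on $\mathbb R^T\times\mathbb R^T$ satisfying
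$$|Z|\le a^2|\theta||\theta'|/T.\tag{A.13}$$

Dropping the linear terms changes $Q_n$ by $O(\mathrm e^{-T^2/4})$, uniformly over the group sizes $n=N_j$. Indeed, (A.10) gives $na^2\le\sqrt T$. So on $|y|\le T$, (A.11) bounds the change by $O(n\,\mathrm e^{-T^2/3+\sqrt T})$. On $|y|>T$, both $n$th powers are at most $4^n$ in modulus, and this event has probability at most $2\mathrm e^{-nT^2/2}$.

Now expand $(\mathrm e^{-y^2/2}+Z)^n$. We have $\sqrt2\,\mathbb E\mathrm e^{-ny^2/2}=1$. The terms of degree at least two in $Z$, multiplied by $\sqrt2$, are bounded by
$$\sqrt2\,(\mathrm e^{n|Z|}-1-n|Z|)\le\sqrt2\,(\mathrm e^{n^2|Z|^2}-1)\le\mathrm e^{2n^2|Z|^2}-1.$$
With $\Lambda_n=\sqrt2\,n\,\mathbb E_{y,\Delta}[\mathrm e^{-(n-1)y^2/2}Z]$, we obtain
$$Q_n\le|\Lambda_n|+\mathbb E_{y,\Delta}\mathrm e^{2n^2|Z|^2}+C\mathrm e^{-T^2/4}\le(1+C\mathrm e^{-T^2/4})\,\mathrm e^{|\Lambda_n|}\,\mathbb E_{y,\Delta}\mathrm e^{2n^2|Z|^2}.\tag{A.14}$$

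*Step 3: the first-order term.* The function $\sqrt2\,\phi(x)\,\mathbb E_y[\mathrm e^{-(n-1)y^2/2+\mathrm iyx}]$ is the $\mathcal N(0,1-1/(2n))$ density. Hence $\Lambda_n=n\,\mathbb E[u_\theta(X)u_{\theta'}(X')]$, where $X$ and $X'$ are standard normal with correlation $1-1/n$. For $|t|,|t'|\ge T$, their joint characteristic function is
$$\exp\Big\{-\frac{(1-1/n)(t+t')^2}2-\frac{t^2+t'^2}{2n}\Big\}\le\mathrm e^{-T^2/n}\,\mathrm e^{-(t+t')^2/4}.$$
Fourier inversion and Young's inequality show that the real bilinear form $\Lambda_n$ satisfies
$$|\Lambda_n|\le Cn\,\mathrm e^{-T^2/n}\,a^2|\theta||\theta'|/T\qquad(\theta,\theta'\in\mathbb R^T).\tag{A.15}$$

*Step 4: averaging over the signs.* Call a variable $\Xi$ standard sub-Gaussian if $\mathbb E\mathrm e^{t\Xi}\le\mathrm e^{t^2/2}$ for all real $t$. Such a variable satisfies $\mathbb E\mathrm e^{t\Xi^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. Consequently $\mathbb E\mathrm e^{t|\Xi|}\le\mathrm e^t(1-2t)^{-1/2}$.

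If a real bilinear form is bounded by $A|\theta||\theta'|/T$, then its value at independent sign vectors is $A/\sqrt T$ times a standard sub-Gaussian variable. This follows by conditioning on $\theta'$, since the resulting linear form in $\theta$ has norm at most $A/\sqrt T$.

By (A.15) and (A.10), $\sum_j|\Lambda_{N_j}|$ is thus at most $C\eta^2$ times a convex combination of absolute values of standard sub-Gaussian variables. Next give each group its own independent pair $(y_j,\Delta_j)$, with corresponding form $Z_j$, and condition on these pairs. Apply (A.13) to the real and imaginary parts. By (A.10), $\sum_jN_j^2|Z_j|^2$ is at most $2\eta^4$ times a convex combination of squares of standard sub-Gaussian variables.

Now use (A.14), the Cauchy–Schwarz inequality and Jensen's inequality. For small $\eta$,
$$\mathbb E\prod_jQ_{N_j}\le\{1+o(1)\}\Big(\mathbb E\,\mathrm e^{2\sum_j|\Lambda_{N_j}|}\Big)^{1/2}\Big(\mathbb E\,\mathrm e^{4\sum_jN_j^2|Z_j|^2}\Big)^{1/2}\le1+C\eta^2+o(1).$$
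So the divergence (A.12) is below $\beta^2$ when $\eta$ is small and $N$ is large. The total variation distance is then below $\beta$, which proves (i). $\square$

### A.6 Proof of Corollary 1

Here $I_N(T)=Nn+N^2\mathrm e^{-2T^2/n}$. By monotonicity, $T_N\asymp\max(T',T'')$, where
$$(T')^{4s+1}=Nn,\qquad(T'')^{4s+1}=N^2\mathrm e^{-2(T'')^2/n}.$$
With $x=(T'')^2/n$ and $y=N^{4/(4s+1)}/n$, the second equation reads $x\,\mathrm e^{4x/(4s+1)}=y$. Hence $x\asymp\log(1+y)$ uniformly in $y>0$, which gives the formula for $\rho_N$.

The single-sample rate holds exactly when $T_N\gtrsim N^{2/(4s+1)}$. By the formula, this is equivalent to $\min(J,y)=O(1)$. Since $y=JN^{-(4s-3)/(4s+1)}$, that is the stated condition on $J$. $\square$
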